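\documentclass[aps,prl,twocolumn,showpacs]{revtex4}

\begin{document}

\title{A counting proof of the exact solution of the two-task Barab\'asi model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Barab\'asi model explains long waiting times in human activity by a
list of tasks that is served by priority with probability $p$ and at random
otherwise. For two tasks and $p<1$, V\'azquez found the stationary priority
and waiting time distributions in closed form. We give a simpler proof of
both formulas, valid for any continuous distribution of priorities. It
solves no master equation, evaluates no integral, and reaches the waiting
time distribution without using the priority distribution. It rests on one
observation: the steps that would remove a task of priority $x$ are also
the steps that erase all memory of whether the waiting task lies above or
below $x$. For two tasks the same count proves convergence from any initial
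state when $p<1$. If the initial priorities are drawn like the later ones,
it also gives the waiting time distribution at every finite time for
$0\leq p\leq1$.
\end{abstract}

\pacs{89.75.Da,02.50.-r}


\maketitle

People answer most messages promptly and leave a few unanswered for a very
long time. Records of correspondence and of other activities show waiting
times spread over several decades, which a Poisson process of constant rate
cannot produce \cite{barabasi05,vazquez06}. Barab\'asi attributed this
spread to competition: a person holds several tasks, usually attends to the
most urgent one, and thereby postpones the others \cite{barabasi05}.

The basic exact result on his model is due to V\'azquez \cite{vazquez05},
who solved the stationary state of a list with two tasks. The waiting time
distribution decays as $1/\tau$ up to an exponential cutoff, and the cutoff
diverges as the selection becomes deterministic. The derivation has three
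stages. An integral equation is solved for the priority distribution of the
waiting task. The solution is inserted in the probability that a new task
waits $\tau$ steps. The outcome is then integrated over the priority of the
new task.

Later work has supplied other ways through the first stage. Anteneodo
\cite{anteneodo09} used a master equation for the number of tasks above a
threshold, which applies to lists of any length. Komj\'athy, Simon and
V\'ag\'o \cite{komjathy12} looked back to the last random removal of the
waiting task, and identified its priority as the minimum of a geometric
number of samples. V\'azquez \cite{vazquez26} recently treated discrete
priorities by balancing arrivals and removals, and wrote the continuum
result as a mixture of geometric distributions. To our knowledge, every
derivation of the stationary waiting time distribution passes through the
stationary priorities. The transient was studied by Gabrielli and
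Caldarelli \cite{gabrielli07}, who solved it for deterministic selection.

Here we obtain the two-task waiting time distribution directly. A given
waiting time occurs through one of two patterns of steps. When their
probabilities are added, the priority cancels from the prefactor, and what
remains is a count of ranks. The priority distribution is a separate
one-line consequence of the same description, and convergence to the
stationary state comes with both formulas. Several ingredients are
borrowed. Looking backwards until the past is forgotten is a standard
device \cite{propp96,diaconis99}, used for this model in
Ref.~\cite{komjathy12}, which is the closest work to ours. Observing only
the side of a threshold appears in Refs.~\cite{anteneodo09,grinfeld11}, and
the symmetry of ranks is the basic tool of record statistics
\cite{arnold98}. Our contribution is to let the forgetting step depend on
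the task being followed, so that it is the same kind of step that ends the
wait. No result of these references is assumed below.

{\it Barab\'asi model:} A list holds $L$ tasks, whose priorities are drawn
independently from a continuous distribution function $R$. Ties therefore
have probability zero. At each step $t=1,2,\ldots$ one task is executed and
replaced by a fresh one. With probability $p$ it is the task of highest
priority, and otherwise it is chosen uniformly. The waiting time of a task
is the number of steps at which it is on the list, including the step of
its execution. Unless stated otherwise, $L=2$ and $0\leq p<1$.

At step $t$ an old task of priority $X_{t-1}$ meets a new task of priority
$Y_t$, and $X_t$ is the priority of the one that is kept. We allow $X_0$ to
have any distribution, independently of the $Y_t$ and of the random
choices. The higher task is executed with probability $a=(1+p)/2$ and the
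lower with probability $b=(1-p)/2$. Thus each step tosses an independent
coin, marked min or max, and
\begin{equation}
X_t=\left\{
\begin{array}{ll}
\min(X_{t-1},Y_t)\ , & \mbox{with probability } a\\
\max(X_{t-1},Y_t)\ , & \mbox{with probability } b\ .
\end{array}
\right.
\label{minmax}
\end{equation}

Fix a level $x$ and put $u=R(x)$. We sort the steps into three types, down,
up and neutral:
\begin{equation}
\begin{array}{lll}
{\sf D}: & \mbox{min and } Y_t\leq x\ , & \mbox{probability } au\\
{\sf U}: & \mbox{max and } Y_t>x\ , & \mbox{probability } b(1-u)\\
{\sf N}: & \mbox{otherwise}\ , & \mbox{probability } q\ ,
\end{array}
\label{types}
\end{equation}
where $q=a(1-u)+bu\leq a<1$. The type of a step depends only on its own
coin and its own new task, so the types are independent. Two facts can be
read off from (\ref{minmax}).

(i) A step ${\sf D}$ forces $X_t\leq x$ and a step ${\sf U}$ forces
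$X_t>x$. A step ${\sf N}$ leaves $X_t$ on the same side of $x$ as
$X_{t-1}$.

(ii) An old task of priority $x$ survives a step ${\sf N}$, and is executed
at a step ${\sf D}$ or ${\sf U}$.

The priority distribution follows at once. By (i), $X_t\leq x$ if and only
if the last non-neutral step was ${\sf D}$, or all steps were neutral and
$X_0\leq x$. Hence
\begin{equation}
\Pr(X_t\leq x)=\frac{au}{1-q}\,(1-q^t)+q^t\Pr(X_0\leq x)\ .
\label{Rt}
\end{equation}
This converges for every initial state, with error at most $a^t$, to
\begin{equation}
R_1(x)=\frac{au}{au+b(1-u)}=\frac{(1+p)R(x)}{1-p+2pR(x)}\ ,
\label{R1}
\end{equation}
and it is constant in $t$ if $X_0$ has distribution $R_1$. So $R_1$ is the
unique stationary distribution. This is the first formula of
Ref.~\cite{vazquez05}. It equals $R$ at $p=0$, and as $p\to1$ it tends to
$1$ wherever $R(x)>0$, so that the old task sinks to the lowest priorities.

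We now compute the waiting time $\tau_t$ of the task that is new at step
$t$, without using (\ref{R1}). Condition on $Y_t=x$. This affects neither
the coin of step $t$ nor the types of the other steps. The task survives
step $t$ in two cases: the old task is below $x$ and the coin shows max, or
the old task is above $x$ and the coin shows min. By (i), the side of the
old task was set by the last non-neutral step before $t$. By (ii), a
surviving task is executed at the first non-neutral step after $t$.

Set aside the histories in which steps $1,\ldots,t-1$ are all neutral. In
any other history $\tau_t=n+2$, with $n\geq0$, if and only if the steps
around $t$ spell one of the words
\begin{equation}
{\sf D}\,{\sf N}^m\,[\max]\,{\sf N}^n\,{\sf E}\ ,\qquad
{\sf U}\,{\sf N}^m\,[\min]\,{\sf N}^n\,{\sf E}\ .
\label{words}
\end{equation}
Here the bracket is step $t$, the letter ${\sf E}$ means ${\sf D}$ or
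${\sf U}$, and $0\leq m\leq t-2$. The first letter and the bracket, added
over the two words, have probability
\begin{equation}
au\cdot b+b(1-u)\cdot a=ab\ ,
\label{key}
\end{equation}
whatever the priority. The other letters have probability $q^mq^n(1-q)$.
Summing over $m$, the words have total probability $ab\,q^n(1-q^{t-1})$.
The histories set aside have probability $q^{t-1}\leq a^{t-1}$, and so
\begin{equation}
\left|\Pr(\tau_t=n+2\mid Y_t=x)-ab\,q^n\right|\leq a^{t-1}\ .
\label{cond}
\end{equation}

It remains to average $q^n$ over $x$. By (ii), this average $h_n$ is the
probability that an old task with priority drawn from $R$ survives $n$ new
tasks. The $n+1$ priorities are independent and identically distributed, so
the number $k$ of new tasks above the old one is uniform on $0,\ldots,n$.
Survival requires the coin to show min against those $k$ tasks and max
against the others. Therefore
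\begin{equation}
h_n=\frac{1}{n+1}\sum_{k=0}^{n}a^kb^{n-k}\ .
\label{hn}
\end{equation}
By (\ref{cond}), for every initial state and every $\tau\geq2$,
$\Pr(\tau_t=\tau)$ converges to
\begin{equation}
P_\tau=ab\,h_{\tau-2}=\frac{1}{\tau-1}\sum_{k=1}^{\tau-1}a^kb^{\tau-k}\ .
\label{Psum}
\end{equation}
In the stationary state the distribution of $\tau_t$ does not depend on
$t$, so there (\ref{Psum}) holds exactly. Since $q\leq a$, (ii) gives
$\Pr(\tau_t>k)\leq a^{k-1}$ for all $t$. No probability escapes to
infinity, and $P_1=1-\sum_{\tau\geq2}P_\tau$.

For $0<p<1$ we sum the geometric progression in (\ref{Psum}), using
$a-b=p$ and $ab=(1-p^2)/4$. For $P_1$ we use
$\sum_{j\geq1}(a^j-b^j)/j=\ln[(1-b)/(1-a)]=\ln(a/b)$. This gives
\begin{eqnarray}
P_1&=&1-\frac{1-p^2}{4p}\ln\frac{1+p}{1-p}\ ,\nonumber\\
P_\tau&=&\frac{1-p^2}{4p}\,
\frac{\left(\frac{1+p}{2}\right)^{\tau-1}
-\left(\frac{1-p}{2}\right)^{\tau-1}}{\tau-1}\ ,\quad\tau\geq2\ .
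\label{P}
\end{eqnarray}
This is the second formula of Ref.~\cite{vazquez05}, and the proof of the
exact solution is complete.

The limiting cases are now immediate. At $p=0$, (\ref{Psum}) gives
$P_\tau=2^{-\tau}$ for all $\tau\geq1$. As $p\to1$ we have
$1-P_1\sim b\ln(1/b)$, and $P_\tau\sim b/(\tau-1)$ for fixed $\tau\geq2$.
The inverse-time law is thus carried by a vanishing fraction of the tasks.
For fixed $0<p<1$ and $\tau\to\infty$,
\begin{equation}
P_\tau\sim\frac{1-p}{2p}\,\frac{e^{-\tau/\tau_0}}{\tau}\ ,\qquad
\frac{1}{\tau_0}=\ln\frac{2}{1+p}\ .
\label{tail}
\end{equation}

The histories that we set aside can also be counted exactly. Suppose that
$X_0$ is drawn from $R$, as in the original model, and let $0\leq p\leq1$.
The count of the words (\ref{words}) and Eq.~(\ref{hn}) did not require
$p<1$. After $t-1$ neutral steps the old task is on the same side of $x$ as
$X_0$, so the new task survives step $t$ with probability $ub+(1-u)a=q$.
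These histories therefore add $q^{t-1}\cdot q\cdot q^n(1-q)$ to the
probability of the words. Averaging over $x$,
\begin{eqnarray}
\Pr(\tau_t=n+2)&=&ab\,(h_n-h_{n+t-1})\nonumber\\
&&{}+h_{n+t}-h_{n+t+1}
\label{transient}
\end{eqnarray}
for all $t\geq1$ and $n\geq0$. Because $h_n\to0$, every task is eventually
executed, and the remaining probability belongs to $\tau_t=1$. At $p=1$ we
have $b=0$ and $h_n=1/(n+1)$, and (\ref{transient}) becomes
$\Pr(\tau_t=\tau)=1/[(t+\tau-1)(t+\tau)]$ for $\tau\geq2$. This is the law
of Gabrielli and Caldarelli \cite{gabrielli07}, who count both times from
zero.

The stationary average waiting time is easily read from (\ref{Psum}). For
$0\leq p<1$,
\begin{equation}
\langle\tau\rangle-1=\sum_{\tau\geq2}(\tau-1)P_\tau
=\sum_{k,j\geq1}a^kb^j=\frac{a}{b}\cdot\frac{b}{a}=1\ ,
\label{mean}
\end{equation}
so that $\langle\tau\rangle=2$.

For completeness we recall the statements on the average for general $L$,
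where we have nothing to add to Refs.~\cite{vazquez05,komjathy12}. In the
first $t$ steps the tasks spend a total of $Lt$ steps on the list. This
total consists of the waiting times of the $t$ executed tasks and the ages
of the $L-1$ survivors. The average over executed tasks is therefore at
most $L$, under any selection protocol. In the Barab\'asi model with $p<1$,
each task on the list is executed with probability at least $(1-p)/L$ at
every step. Some survivor then has age $k$ or more with probability at most
$L[1-(1-p)/L]^k$. By the Borel--Cantelli lemma the ages are almost surely
$o(t)$, and the average tends to $L$.

At $p=1$, with all priorities drawn from $R$, the survivors of step $t$ are
the $L-1$ lowest of the $t+L-1$ tasks seen so far. The newest task is among
them with probability $(L-1)/(t+L-1)$, which tends to zero. The limiting
distribution is then concentrated on $\tau=1$. The value
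$\langle\tau\rangle=1$ given in Ref.~\cite{vazquez05} is the mean of this
limiting distribution. It should not be read as a limit of time averages
\cite{komjathy12}.

The proof shows where each feature of the two-task solution comes from. The
amplitude $ab$ is the price of two opposite coins, one at the last
non-neutral step before the task arrives and one on its arrival. The factor
$1/(\tau-1)$ is the probability of holding a prescribed rank among $\tau-1$
tasks, which also explains why $R$ drops out. The cutoff is the cost of a
long run of favorable coins. The argument relies on there being a single
old task, whose side of a level can be reset in one step, and we make no
claim about the waiting time distribution for $L>2$.

\end{document}
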